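# Instance-Optimal Non-Parametric Coresets for Clustering with Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-parametric coreset preserves the clustering cost of every set of centers, of any cardinality, up to a small additive error. We determine which datasets have a small one, in any dimension and for any $\mu$-similar Bregman divergence. First, whenever some weighted set of $m$ points has error $\epsilon$, lightweight sampling achieves error $O(\epsilon)$ with $\tilde O(m/\epsilon^2)$ points, even online. Second, the optimal size is characterized by the least $k$ such that every set of centers can be pruned to $k$ of its members at little cost. The characterization holds up to a factor $O(\epsilon^{-3}\log n)$ in size and a constant factor in error. Third, if an online algorithm is not told the optimal size and may inflate the error by a factor $\beta$, then its best competitive ratio is $n^{\Theta(1/\beta)}$. Finally, for $k$-means with one spare dimension, the error of a coreset is computable by convex programming.

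## 1 Introduction

Center-based clustering measures a dataset by the total dissimilarity between its points and their nearest centers. Bregman divergences cover many dissimilarities in common use, including the squared Euclidean distance and the Kullback–Leibler divergence [1]. A coreset is a small weighted set on which such costs can be evaluated in place of the data.

Most coreset constructions need the number of centers in advance. Chhaya, Choudhari, Dasgupta and Shit [2] proposed *non-parametric* coresets, which serve all numbers of centers at once. Their Theorem 5.2 states that these always exist with size independent of the dimension. That statement does not hold: some datasets need half of their points (Theorem 5.1 below). Still, their experiments suggest that a simple sampler works well over a wide range of $k$.

This raises a question about individual datasets. *Which datasets have a small non-parametric coreset, and does simple sampling find one whenever one exists?*

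Let $A=(a_1,\dots,a_n)$ be points in $\mathbb R^d$ with mean $\varphi$. Let $f_X(A)$ be the sum of the divergences from the points to their nearest centers in $X$. The *error* $\mathrm{err}(C)$ of a weighted set $C$ is the least $\epsilon$ such that

$$|f_X(C)-f_X(A)|\le\epsilon\,\big(f_X(A)+f_\varphi(A)\big)\qquad\text{for every }X.\tag{1}$$

Let $m^*(A,\epsilon)$ be the least size of a set with error at most $\epsilon$. This benchmark may use any non-negative weights, and points outside $A$. Our contributions are as follows.

- **Sampling is instance-optimal.** Sampling by distance to the mean has error at most $\frac{2\epsilon}{1-\epsilon}+\delta$ with $\tilde O\big(m^*(A,\epsilon)/(\mu^3\delta^2)\big)$ points (Theorem 4.1). This applies to the online `ParametricFilter` of [2], with $O(d)$ update time (Corollary 4.1).

- **A characterization.** Let $k^*(A,\epsilon)$ be the least $k$ such that every $X$ has a subset of at most $k$ centers whose cost exceeds $f_X(A)$ by at most the right side of (1). Then (Theorem 5.2)
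$$k^*(A,3\epsilon)\ \le\ m^*(A,\epsilon)\ \le\ O\Big(\frac{k^*(A,\epsilon/2)\,\log n}{\mu^3\epsilon^3}\Big).$$
So a single set of centers that cannot be pruned is the only obstruction to a small coreset.

- **The price of not knowing the size.** The online algorithm `AdaptiveFilter` always has error at most $5J\epsilon$, for a chosen integer $J$. Its size is within a factor $\tilde O\big(n^{1/J}/(\mu^3\epsilon^2)\big)$ of the largest optimum over the prefixes (Theorem 6.2). Error $J\epsilon/8$ forces a factor $\Omega((\epsilon n)^{1/J})$ (Theorem 6.1).

- **An efficient oracle.** Both `AdaptiveFilter` and the barrier sampler of [2] optimize over all sets of centers. How to do this efficiently was left open in [2]. For $k$-means with centers in $\mathbb R^{d+1}$, it is a convex program (Lemma 6.1). This gives a polynomial-time bicriteria approximation of the smallest coreset when the data lie in a hyperplane or $d=\Omega(\epsilon^{-2})$ (Theorem 6.3).

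Here $\tilde O$ hides logarithms of $n$, $1/\epsilon$ and $1/\delta$. For streams it also hides the logarithm of the growth of the variance. None of the size bounds depends on $d$.

## 2 Preliminaries and Notations

We write $A_t$ for the first $t$ points, $\varphi_t$ for their mean, $V_t=\sum_{i\le t}\|a_i-\varphi_t\|^2$ and $V=V_n$. We assume $a_1\ne a_2$. Inequalities between vectors are coordinatewise. The letter $K$ denotes a sufficiently large absolute constant, and the constants in $O(\cdot)$ are absolute.

**Definition 2.1 (Bregman divergence).** Let $\mathcal Z\subseteq\mathbb R^d$ be convex with non-empty interior, and let $\Phi$ be convex and twice continuously differentiable on $\mathcal Z$. Put
$$d_\Phi(a,x)=\Phi(a)-\Phi(x)-\langle\nabla\Phi(x),a-x\rangle .$$
The divergence is *$\mu$-similar* [3] if $\mu\|a-x\|^2\le d_\Phi(a,x)\le\|a-x\|^2$ on $\mathcal Z$, for a fixed Mahalanobis norm.

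We choose coordinates in which this norm is Euclidean. Then $0\preceq\nabla^2\Phi\preceq2I$, so $\nabla\Phi$ is $2$-Lipschitz. All points and centers lie in $\mathcal Z$.

A *query* is any non-empty $X\subseteq\mathcal Z$, and $f_X(a)=\inf_{x\in X}d_\Phi(a,x)$. We abbreviate
$$B=f_\varphi(A),\qquad T_X=f_X(A)+B .$$
Thus (1) says that $(1-\epsilon)T_X\le f_X(C)+B\le(1+\epsilon)T_X$.

**Definition 2.2 (Pruning number).** $k^*(A,\epsilon)$ is the least $k$ such that every query $X$ satisfies
$$\inf\{T_Y:\ Y\subseteq X,\ 1\le|Y|\le k\}\le(1+\epsilon)T_X .$$

On finitely many points, the costs of an infinite query are limits of the costs of its finite subsets. So both (1) and Definition 2.2 need only be checked for finite queries. If $C\subseteq A$, queries with at most $n$ centers suffice, as in [2].

**Definition 2.3 ($r$-sample).** Let
$$s_i=\frac1{2n}+\frac{\|a_i-\varphi\|^2}{2V}$$
be the lightweight distribution of [4]. An *$r$-sample* keeps each $a_i$ independently with a fixed probability $p_i\ge\min\{1,rs_i\}$. The weight $w_i$ is $1/p_i$ if $a_i$ is kept and $0$ otherwise.

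We rely on two classical results.

**Theorem 2.1 (Bernstein's inequality).** Let $\xi_i$ be independent and centered, with $|\xi_i|\le b$ and $\sum_i\mathbb E\xi_i^2\le\sigma^2$. Then $|\sum_i\xi_i|\le\sqrt{2\sigma^2t}+bt$ with probability at least $1-2e^{-t}$.

**Theorem 2.2 ([5]).** Let $a_1,\dots,a_n\in\mathbb R^d$, with $n\ge2$, and let $0<\eta\le1$. The Euclidean unit ball can be split into $\exp(O(\eta^{-2}\log n))$ parts such that any $g,g'$ in one part satisfy $|\langle g-g',a_i\rangle|\le\eta\|a_i\|$ for all $i$.

This is the dual Sudakov inequality for the seminorm $\max_{a_i\neq0}|\langle g,a_i\rangle|/\|a_i\|$, whose Gaussian mean is $O(\sqrt{\log n})$.

## 3 Related Work

Coresets for $\mu$-similar divergences were developed in [3, 6]. The additive guarantee and the distribution $s$ are due to Bachem, Lucic and Krause [4], who also studied coresets for DP-Means [7]. The closest work to ours is [2], from which we take the non-parametric notion and the online scores.

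For Euclidean $k$-means with relative error, the worst-case coreset size is $\tilde\Theta(\min\{k^{3/2}\epsilon^{-2},k\epsilon^{-4}\})$; see [8, 9, 10]. Smaller bounds hold for cost-stable data [9] and for Gaussian mixtures [11]. These results concern classes of inputs, and they give nothing when $k=n$. We know of no earlier comparison between sampling and the best non-parametric coreset of the same dataset. Schwiegelshohn and Sheikh-Omar [12] note the lack of an algorithm for measuring the distortion of a $k$-means coreset, and show that checking a weak coreset is co-NP-hard.

Several of our tools are borrowed.

- Lemma 4.5 is a chaining argument of the kind used for coresets in [8].
- Chaining with brackets goes back to Ossiander [13].
- The greedy step in Lemma 5.1 follows the container method of Kleitman and Winston [14] and the decomposition of submodular functions in [15].
- Encoding weighted centers by one extra coordinate is classical [16, 17].

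Empirical measures have also been compared with optimal quantizers in Wasserstein distance [18]. That route moves points to nearby representatives, which here loses a square root in the error (Theorem 5.1). Our arguments use instead that non-parametric queries are closed under both subsets and unions.

## 4 Instance-Optimal Coresets for Clustering

We start with the sampler, which is `ParametricFilter` of [2] with slightly smaller scores.

> **Algorithm 1: `Filter`$(r)$**
>
> On arrival of $a_i$:
> 1. Update $\varphi_i$ and $V_i$.
> 2. Set $\ell_i=\dfrac2i+\dfrac{\|a_i-\varphi_i\|^2}{V_i}$, with $\ell_1=2$.
> 3. Keep $a_i$ with probability $p_i=\min\{1,r\ell_i\}$, and give it weight $1/p_i$.

The next lemma is essentially Lemma 4.2 of [2].

**Lemma 4.1.** For every $t\ge2$, the output of Algorithm 1 after $t$ points is an $r$-sample of $A_t$. Moreover,
$$\Lambda:=\sum_i\ell_i=O\big(\log n+\log(V_n/V_2)\big).$$

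*Proof.* For $i\le t$ we have $V_t\ge V_i+i\|\varphi_i-\varphi_t\|^2$. Hence
$$\frac1{2t}+\frac{\|a_i-\varphi_t\|^2}{2V_t}\le\frac1{2i}+\frac{\|a_i-\varphi_i\|^2+\|\varphi_i-\varphi_t\|^2}{V_t}\le\ell_i .$$
Also $V_i\ge V_{i-1}+\|a_i-\varphi_i\|^2$. So for $i\ge3$ the second term of $\ell_i$ is at most $\log(V_i/V_{i-1})$, and these terms telescope. ∎

**Conventions for Sections 4 and 5.** Fix $0<\delta\le1$ and a confidence parameter $N\ge n$. If $r\ge2n$, an $r$-sample is all of $A$. Under the hypotheses of our theorems we may therefore assume that $n$ is large and that
$$r\ge\mu^{-3}\delta^{-2}\log N,\qquad \mu^{-3}\delta^{-2}\le n .$$
We prove error bounds with $O(\delta)$ in place of $\delta$. Rescaling $\delta$ then only changes $K$.

Translate and scale so that $\varphi=0$ and $V=n$. Then $s_i=(1+\|a_i\|^2)/(2n)$, $\|a_i\|^2\le n$ and $\mu n\le B\le n$. For a query $X$ and a vector $h\in\mathbb R^n$, define
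$$F_X(i)=f_X(a_i)+Bs_i,\qquad u_X=F_X/T_X,\qquad D(h)=\sum_i(w_i-1)h(i).$$
Note that $\|F_X\|_1=T_X$ and $1+D(u_X)=\sum_iw_iF_X(i)/T_X$. The weights are non-negative, so $Y\subseteq X\subseteq U$ implies

$$\frac{T_U}{T_X}\big(1+D(u_U)\big)\ \le\ 1+D(u_X)\ \le\ \frac{T_Y}{T_X}\big(1+D(u_Y)\big).\tag{2}$$

For a single center $x$, we combine $\mu$-similarity with $\|x\|^2\le2\|a_i-x\|^2+2\|a_i\|^2$ and $\|a_i-x\|^2\le2\|a_i\|^2+2\|x\|^2$. This gives

$$\frac\mu6\big(1+\|a_i\|^2+\|x\|^2\big)\le F_x(i)\le3\big(1+\|a_i\|^2+\|x\|^2\big).\tag{3}$$

Expanding the divergence gives

$$F_x(i)=c_i+b_x-\langle g_x,a_i\rangle,\tag{4}$$

where

- $c_i=d_\Phi(a_i,0)+Bs_i$ lies in $[0,2n]$,
- $b_x=d_\Phi(0,x)$ lies in $[\mu\|x\|^2,\|x\|^2]$,
- $g_x=\nabla\Phi(x)-\nabla\Phi(0)$ has norm at most $2\|x\|$.

**Lemma 4.2.**

(a) Every query satisfies $u_X\le(36/\mu)\,s$.

(b) Let $H\ge\log N$. Fix at most $e^H$ vectors $h$ with $|h|\le\beta s$ and $\|h\|_1\le\alpha$. With probability at least $1-N^{-8}$, they all satisfy
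$$|D(h)|=O\big(\sqrt{\alpha\beta H/r}+\beta H/r\big).$$

*Proof.* (a) Let $\rho=\inf_{x\in X}\|x\|^2$. By (3), $T_X\ge\mu n(1+\rho)/6$ and $F_X(i)\le6ns_i(1+\rho)$.

(b) Terms with $p_i=1$ vanish. Every other term is bounded by $|h(i)|/p_i\le\beta/r$ and has variance at most $\beta|h(i)|/r$. Apply Theorem 2.1 with $t=10H$ and take a union bound. ∎

The proofs of Theorems 4.1 and 5.2 each use part (b) $O(\log n)$ times. We work on the event that all these applications succeed, which has probability at least $1-N^{-5}$.

Let $\mathcal Z_0=\{x\in\mathcal Z:\|x\|\le n^4\}$. We call a finite non-empty subset of $\mathcal Z_0$ a *bounded query*.

**Lemma 4.3.** We have $\mathrm{err}(C)\le\sup_X|D(u_X)|+O(\delta)$, where $X$ ranges over bounded queries.

*Proof.* Let $\bar u$ be the vector with all entries $1/n$, so that $\bar u\le2s$. By Lemma 4.2(b), $D(s)$ and $D(\bar u)$ are $O(\delta)$. Since
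$$\frac{f_X(C)-f_X(A)}{T_X}=D(u_X)-\frac B{T_X}D(s),$$
it suffices to bound $D(u_X)$ for finite $X$.

Suppose first that $X$ has a center of norm below $n^3$. By (3), deleting the centers outside $\mathcal Z_0$ leaves $F_X$ unchanged.

Otherwise, (4) gives $F_x(i)=(1+O(1/n))\,b_x$ for all $x\in X$ and all $i$. Hence $|u_X-\bar u|\le O(1/n)\,s$, and
$$|D(u_X)|\le|D(\bar u)|+O(1/n)\,(2+D(s))=O(\delta).\qquad∎$$

**Lemma 4.4.** For $0<\tau\le1$ there is a set $\mathcal N_\tau\subseteq\mathcal Z_0$ with $\log|\mathcal N_\tau|=O(\mu^{-2}\tau^{-2}\log n)$ and the following property. Every $x\in\mathcal Z_0$ has some $x'\in\mathcal N_\tau$ with $e^{-\tau}F_x\le F_{x'}\le e^\tau F_x$.

*Proof.* Split $\mathcal Z_0$ into $O(\log n)$ shells $R\le\sqrt{1+\|x\|^2}<2R$, and let $\eta=\mu\tau/18$. Classify the centers of a shell by the integer $\lfloor b_x/(\eta R^2)\rfloor\le4/\eta$ and by the part of Theorem 2.2 that contains $g_x/(4R)$. By (4) and (3), two centers in one class satisfy
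$$|F_x(i)-F_{x'}(i)|\le\eta R^2+4\eta R\|a_i\|\le3\eta(R^2+\|a_i\|^2)\le\tau\min\{F_x(i),F_{x'}(i)\}.$$
Take one center from each class. ∎

Let $\tau_j=2^{-j}$ and $L=\lceil\log_2(1/\delta)\rceil$. For a bounded query $Y$, let $Y_j$ be obtained by rounding each center into $\mathcal N_{\tau_j}$. Taking minima over the centers gives

$$e^{-\tau_j}F_Y\le F_{Y_j}\le e^{\tau_j}F_Y.\tag{5}$$

**Lemma 4.5.** If $r\ge\mu^{-3}\delta^{-2}k\log N\log^2(2/\delta)$, then $|D(u_Y)|=O(\delta)$ for all bounded queries with $|Y|\le k$.

*Proof.* Write $u_{Y_L}=\sum_{j=0}^Lh_j$, where $h_0=u_{Y_0}$ and $h_j=u_{Y_j}-u_{Y_{j-1}}$. By (5), $|h_j|\le O(\tau_j)\,u_Y$. As $Y$ varies, $h_j$ takes $\exp(O(k\mu^{-2}\tau_j^{-2}\log N))$ values.

Let $\theta=k\log N/(\mu^3r)$. Lemma 4.2, with $\alpha=O(\tau_j)$ and $\beta=O(\tau_j/\mu)$, gives $|D(h_j)|=O(\sqrt\theta+\theta/\tau_j)$. Therefore
$$|D(u_{Y_L})|=O\big((L+1)\sqrt\theta+\theta/\delta\big)=O(\delta).$$
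Finally, $|u_Y-u_{Y_L}|\le O(\delta)\,u_{Y_L}$. This difference contributes at most $O(\delta)(2+D(u_{Y_L}))=O(\delta)$. ∎

The key step follows. A small coreset, which the sampler never sees, traps every query between two simple ones of almost the same cost.

**Lemma 4.6.** Let $0\le\epsilon\le1/4$ and $m=m^*(A,\epsilon)$.

(a) Every finite query $X$ contains a query $Y$ with $|Y|\le m$ and $T_Y\le\frac{1+\epsilon}{1-\epsilon}T_X$.

(b) There is a family of $O(\log n)\,(4e/\delta)^m$ queries such that every bounded query $X$ lies in a member $U$ with $T_U\ge(1-2\epsilon-\delta)T_X$.

*Proof.* Let $G$ have error at most $\epsilon$, with points $q_1,\dots,q_m$ and weights $v_1,\dots,v_m$. The query $\{\varphi\}$ shows that $m\ge1$.

(a) Let $Y$ consist of a nearest center in $X$ for each $q_j$. Then $f_Y(G)=f_X(G)$, so
$$(1-\epsilon)T_Y\le f_Y(G)+B=f_X(G)+B\le(1+\epsilon)T_X .$$

(b) Let $\bar T$ be the power of two with $\bar T\le T_X<2\bar T$. Since $1\le T_X\le9n^9$, it has $O(\log n)$ possible values. The *signature* of $X$ consists of $\bar T$ and the integers
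$$z_j=\Big\lfloor\frac{m\,v_jf_X(q_j)}{\delta\bar T}\Big\rfloor,\qquad j=1,\dots,m.$$
These are non-negative. Their sum is at most $3m/\delta$, because $f_X(G)\le(1+\epsilon)T_X$. So there are $O(\log n)(4e/\delta)^m$ signatures.

For each signature that occurs, let $U$ be the union of all bounded queries with that signature. Then $f_U$ is the infimum of their cost functions, so $v_jf_U(q_j)\ge z_j\delta\bar T/m$. Summing over $j$ gives $f_U(G)\ge f_X(G)-\delta T_X$ for each $X$ with this signature.

The set $G$ is also accurate on $U$, however many centers $U$ has. Therefore
$$(1+\epsilon)T_U\ge f_U(G)+B\ge f_X(G)+B-\delta T_X\ge(1-\epsilon-\delta)T_X ,$$
which gives the claim. ∎

**Theorem 4.1.** Let $0\le\epsilon\le1/4$, $0<\delta\le1$, $N\ge n$ and
$$r\ge K\,\frac{m^*(A,\epsilon)\,\log N\,\log^2(2/\delta)}{\mu^3\delta^2}.$$
With probability at least $1-N^{-5}$, an $r$-sample of $A$ has error at most $\frac{2\epsilon}{1-\epsilon}+\delta$.

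*Proof.* Given a bounded query $X$, take $Y\subseteq X\subseteq U$ from Lemma 4.6. Lemma 4.5 gives $|D(u_Y)|=O(\delta)$.

Apply Lemma 4.2 to the vectors $u_U$, with $\alpha=1$, $\beta=36/\mu$ and $H=O(m\log(2/\delta)+\log N)$. It gives $|D(u_U)|=O(\delta)$. By (2),
$$-2\epsilon-O(\delta)\le D(u_X)\le\frac{2\epsilon}{1-\epsilon}+O(\delta).$$
Lemma 4.3 completes the proof. ∎

The factor $\delta^{-2}$ is needed for this sampler. Take $n/2$ copies of each of $\pm1$, so that $m^*(A,0)=2$, and let $p_i=r/n\le1/2$. The sampled $k$-means cost of $X=\{1\}$ is a scaled binomial variable, with relative fluctuation of order $r^{-1/2}$.

**Corollary 4.1.** Run Algorithm 1 with $r=K\mu^{-3}\delta^{-2}m\log n\log^2(2/\delta)$. It keeps at most $r\Lambda$ points in expectation. With probability at least $1-n^{-4}$, its error is at most $\frac{2\epsilon}{1-\epsilon}+\delta$ on every prefix with $m^*(A_t,\epsilon)\le m$. For a diagonal Mahalanobis matrix, the update time and working space are $O(d)$.

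*Proof.* Combine Lemma 4.1 with Theorem 4.1 for $N=n$, and take a union bound over the prefixes. ∎

With a fixed Mahalanobis matrix, the scores of `ParametricFilter` are at least $\ell_i$. So the same error bound holds for that algorithm unchanged. It also bounds the error in the DP-Means cost $f_X(\cdot)+\lambda|X|$ for all $\lambda$ at once, since the penalty cancels on the left of (1).

## 5 Existence of Non-Parametric Coresets

We begin with an impossibility result. It shows that even a dataset with two very tight clusters may have no small coreset.

**Theorem 5.1.** Let $n$ be even and $0<\rho\le1$. There is a $k$-means instance $A$ of $n$ points whose optimal $2$-means cost is at most $\rho^2f_\varphi(A)$, while $m^*(A,\epsilon)>n/2$ for all $\epsilon<\rho/6$.

*Proof.* Let $e_0,\dots,e_n$ be orthonormal and put $a_i=(-1)^ie_0+\rho e_i$. Then $n\le f_\varphi(A)\le n(1+\rho^2)$, and the centers $\pm e_0$ have cost $\rho^2n$.

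Let $X=\{(-1)^ie_0+e_i:1\le i\le n\}$. The point $a_i$ pays $(1-\rho)^2$ at its own center and at least $1+\rho^2$ at every other center. So $T_X\le2n$, and deleting half of $X$ raises the cost by at least $\rho n$. If $m^*(A,\epsilon)\le n/2$, then Lemma 4.6(a) gives $\rho/2\le2\epsilon/(1-\epsilon)\le3\epsilon$. ∎

On this instance, Theorem 5.2 of [2] would give size $O(\epsilon^{-2}\log^2n)$. The gap is in Lemma 5.3 of [2]. Its proof bounds an expected score for each fixed query, whereas the algorithm samples by the supremum over all queries.

The example has a small clustering cost but a large pruning number. The pruning number is the right quantity on every dataset.

**Theorem 5.2.** Let $0<\delta\le\epsilon\le1/4$, $N\ge n$, $k=k^*(A,\epsilon)$ and
$$r\ge K\,\frac{\epsilon^2\,k\log N}{\mu^3\delta^5}.$$
With probability at least $1-N^{-5}$, an $r$-sample of $A$ has error at most $\epsilon+\delta$. Moreover,
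$$k^*(A,3\epsilon)\le m^*(A,\epsilon)\le O\big(\mu^{-3}\epsilon^{-3}\,k^*(A,\epsilon/2)\log n\big).$$

Pruning directly supplies the subset $Y$ in (2). It remains to find the supersets $U$ without a benchmark coreset, which the following lemma does.

**Lemma 5.1.** Let $k'=2k\epsilon/\delta$. For each $j\ge0$ there is a family of $\exp(O(k'\mu^{-2}\tau_j^{-2}\log n))$ queries such that every bounded query $X$ lies in a member $U_j$ with
$$T_{U_j}\ge(1-\epsilon-2\tau_j-11\delta)\,T_X .$$

*Proof.* Start with $Y\subseteq X$ such that $|Y|\le k$ and $T_Y\le(1+\epsilon)T_X$. Adding a center $x$ to $Y$ lowers $T_Y$ by $\|(F_Y-F_x)_+\|_1$. While some $x\in X$ would lower it by more than $\delta T_X/k$, add that center.

Since $T_Y\ge T_X$ throughout, there are at most $k\epsilon/\delta$ additions. At the end, $|Y|\le k'$ and

$$\|(F_Y-F_x)_+\|_1\le\delta T_X/k\qquad\text{for all }x\in X.\tag{6}$$

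Put $\tau=\tau_j$, let $W=Y_j$ be the rounding of $Y$, and define
$$U_j=\big\{x\in\mathcal Z_0:\ \|(e^{-\tau}F_W-F_x)_+\|_1\le3\delta T_W/k\big\}.$$
This set depends on $X$ only through $W$, so Lemma 4.4 bounds the number of possibilities. By (5), $e^{-\tau}F_W\le F_Y$ and $T_X\le T_Y\le3T_W$. Hence (6) gives $X\subseteq U_j$.

Now take any non-empty $Z\subseteq U_j$ with $|Z|\le k$. Coordinatewise,
$$F_Z\ge e^{-\tau}F_W-\sum_{x\in Z}(e^{-\tau}F_W-F_x)_+ .$$
We sum the coordinates and use $e^{-\tau}T_X\le T_W\le\frac54e\,T_X$. This gives
$$T_Z\ge e^{-\tau}T_W-3\delta T_W\ge(1-2\tau-11\delta)\,T_X .$$
The query $U_j$ can itself be pruned to $k$ centers, so $(1+\epsilon)T_{U_j}\ge\inf_ZT_Z$. The claim follows. ∎

*Proof of Theorem 5.2.* Let $X$ be a bounded query. Lemma 4.5 applies, because $\epsilon^2\delta^{-5}\ge\delta^{-3}$ and $\log^2(2/\delta)=O(1/\delta)$. Pruning $X$ to $k$ centers and using (2) gives $D(u_X)\le\epsilon+O(\delta)$.

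For the lower bound, take $U_0,\dots,U_L$ from Lemma 5.1. Since $F_{U_j}\le F_X$,
$$\|u_{U_j}-u_X\|_1\le2\,(1-T_{U_j}/T_X)=O(\epsilon+\tau_j).$$
Let $h_0=u_{U_0}$ and $h_j=u_{U_j}-u_{U_{j-1}}$. Then $\|h_j\|_1=O(\epsilon+\tau_j)$ and $|h_j|\le(36/\mu)s$. As $X$ varies, $h_j$ takes $\exp(O(k'\mu^{-2}\tau_j^{-2}\log N))$ values.

Put $\theta=k'\log N/(\mu^3r)$, which is $O(\delta^4/\epsilon)$. Lemma 4.2(b) gives
$$|D(u_{U_L})|\le\sum_{j=0}^LO\Big(\frac{\sqrt{\theta(\epsilon+\tau_j)}}{\tau_j}+\frac\theta{\tau_j^2}\Big)=O\Big(\frac{\sqrt{\theta\epsilon}}\delta+\frac\theta{\delta^2}\Big)=O(\delta).$$
By (2) and Lemma 5.1, $D(u_X)\ge-\epsilon-O(\delta)$. Lemma 4.3 now gives the error bound.

The lower bound on $m^*$ is Lemma 4.6(a). For the upper bound, apply the error bound with both parameters equal to $\epsilon/2$ and with $p_i=\min\{1,rs_i\}$. By Markov's inequality, the sample has at most $3r$ points with probability at least $2/3$. So some outcome is both small and accurate. ∎

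## 6 Online Coresets without a Size Parameter

Corollary 4.1 must be given a bound $m$. We now ask an algorithm that knows only $n$ and $\epsilon$ to compete with
$$\bar m=\max_{2\le t\le n}m^*(A_t,\epsilon).$$
As in [2], a point that is not kept on arrival cannot enter the coreset later. We first show that a loss is unavoidable, even if weights may be revised and only the final coreset is examined.

**Theorem 6.1.** Let $0<\epsilon\le1/4$, let $J\le1/\epsilon$ be a positive integer, and suppose that $b=\lfloor(\epsilon n/4)^{1/J}\rfloor\ge2$. Consider an online algorithm for $k$-means in $\mathbb R^n$ whose error is at most $J\epsilon/8$ with probability at least $1/2$ on every stream of length $n$. On some stream with $V_n/V_2\le3/2$, it keeps at least $b\,\bar m/12$ points in expectation.

*Proof.* For $j\le J$, let the block $P_j$ consist of $b^j$ points of squared norm $\epsilon b^{-j}$. Every point of every block lies on its own coordinate axis, orthogonal to a unit vector $e_0$. The blocks contain at most $2b^J\le n/8$ points in total.

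The stream $A^{(j)}$ consists of $e_0$ and $-e_0$, then $\lceil n/2\rceil$ copies of the origin, then $P_1,\dots,P_j$. It is padded to length $n$ with further copies of the origin. Every prefix of length $t\ge2$ has $2\le V_t\le2+J\epsilon\le3$.

Consider a prefix $A_t$ of $A^{(j)}$ that meets $P_j$. Deleting its points from $P_j$ changes the cost of a query $X$ by at most
$$f_X(P_j)\le2\epsilon+2b^jf_X(0)\le\epsilon V_t+\frac{4b^j}nf_X(A_t)\le\epsilon\big(V_t+f_X(A_t)\big).$$
The copies of the origin can be merged into one weighted point. Hence $A^{(j)}$ has
$$\bar m\le3+\sum_{1\le i<j}b^i\le3b^{j-1}.$$

Run the algorithm on $A^{(J)}$, and let $y_j$ be the fraction of $P_j$ that it keeps. The query $X=C\cup\{0,\pm e_0\}$ satisfies
$$f_X(C)=0,\qquad f_X(A^{(J)})=\epsilon\sum_j(1-y_j),\qquad T_X\le4 .$$
So error at most $J\epsilon/8$ forces $\sum_jy_j\ge J/2$. It follows that $\mathbb E\,y_j\ge1/4$ for some $j$.

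The streams $A^{(j)}$ and $A^{(J)}$ agree until the end of $P_j$. Therefore the algorithm keeps at least $b^j/4\ge b\,\bar m/12$ points of $A^{(j)}$ in expectation. ∎

### 6.1 Coresets for Clustering with Bregman Divergence

Our algorithm raises its sampling rate when the current rate proves too low. Like `DeterministicFilter` in [2], it uses an oracle with access to the prefix, so it is not a small-space algorithm. The oracle is a *test* that accepts a weighted set of error at most $4\epsilon$ and rejects one of error above $5\epsilon$. Between these values it may answer either way.

> **Algorithm 2: `AdaptiveFilter`$(n,\epsilon,J)$**
>
> Set $b=\lceil n^{1/J}\rceil$, $j=1$ and $t_0=2$. Keep $a_1$ with weight $1$.
>
> On arrival of $a_t$, for $t\ge2$:
> 1. Let $p=\min\{1,b^j\ell_t\}$. Draw $w_t=1/p$ with probability $p$, and $w_t=0$ otherwise.
> 2. Test, as a coreset of $A_t$, the set with weight $1$ on $a_1,\dots,a_{t_0-1}$ and weights $w_{t_0},\dots,w_t$ on the remaining points.
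> 3. If the test accepts, fix $w_t$ permanently. Otherwise set $j\gets j+1$ and $t_0\gets t$, and return to step 1.

**Theorem 6.2.** Let $0<\epsilon\le1/4$ and let $J$ be a positive integer. On every run, Algorithm 2 has error at most $5J\epsilon$ on every prefix. The expected number of points kept is
$$O\Big(n^{1/J}\cdot\frac{\bar m\,\Lambda\,\log n\,\log^2(1/\epsilon)}{\mu^3\epsilon^2}\Big).$$

*Proof.* At level $J$ all probabilities equal $1$ and every test accepts. So there are at most $J$ levels.

The points fixed at one level form an interval $[t_0,t_1]$. The last accepted test of that level gives, for every $X$,
$$\Big|\sum_{i=t_0}^{t_1}(w_i-1)f_X(a_i)\Big|\le5\epsilon\big(f_X(A_{t_1})+f_{\varphi_{t_1}}(A_{t_1})\big).$$
The right side is non-decreasing in $t_1$, because the mean is the best single center [1]. Summing over the levels proves the error bound.

For the size, draw independent weights for all levels and points in advance. Let $r^*=K\mu^{-3}\epsilon^{-2}\bar m\log n\log^2(2/\epsilon)$. Let $j^*$ be the first level with $b^{j^*}\ge r^*$, or $J$ if there is none. In both cases $b^{j^*}\le br^*$.

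Suppose that $j^*<J$, and fix $t_0\le t$. Form the set in step 2 from the weights of level $j^*$. By Lemma 4.1 it is an $r^*$-sample of $A_t$, in which $p_i=1$ for $i<t_0$. By Theorem 4.1 with $\delta=\epsilon$ and $N=n$, its error exceeds $11\epsilon/3$ with probability at most $n^{-5}$.

A union bound over the pairs $(t_0,t)$ shows that the algorithm passes level $j^*$ with probability at most $n^{-3}$. The expected size is therefore at most
$$2+\sum_{j\le j^*}b^j\Lambda=O(br^*\Lambda).\qquad∎$$

Fix $\mu$, $\epsilon$ and $5\le\beta\le1/(9\epsilon)$, and consider streams with $V_n/V_2\le n^{O(1)}$. By Theorems 6.1 and 6.2, the best competitive ratio at error $\beta\epsilon$ is $n^{\Theta(1/\beta)}$ in the worst case. When $\bar m$ is known, Corollary 4.1 makes the ratio polylogarithmic.

### 6.2 Coresets for $k$-means Clustering

We now implement the test for the squared Euclidean distance. View $\mathbb R^d$ as a hyperplane in $\mathbb R^{d+1}$. Let $\mathrm{err}^\uparrow(C)$ be the error over all queries in $\mathbb R^{d+1}$, so that $\mathrm{err}^\uparrow(C)\ge\mathrm{err}(C)$.

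**Lemma 6.1.** A vector $y\in\mathbb R^n$ equals $(f_X(a_i))_{i\le n}$ for some finite $X\subset\mathbb R^{d+1}$ if and only if there are $x_1,\dots,x_n\in\mathbb R^d$ such that, for all $i$ and $j$,

$$\|a_i-x_i\|^2\le y_i,\qquad y_j\le y_i+\|a_j\|^2-\|a_i\|^2-2\langle x_i,a_j-a_i\rangle .\tag{7}$$

For rational data and a rationally weighted subset $C$, the value $\mathrm{err}^\uparrow(C)$ can be computed within $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

*Proof.* Given (7), put $h_i=(y_i-\|a_i-x_i\|^2)^{1/2}$. The right side of the second constraint equals $\|a_j-x_i\|^2+h_i^2$, which is the squared distance from $a_j$ to $(x_i,h_i)$. The constraint is tight for $j=i$. So $X=\{(x_i,h_i):i\le n\}$ has cost vector $y$. Conversely, given $X$, let $(x_i,h_i)$ be a center nearest to $a_i$.

It follows that $\mathrm{err}^\uparrow(C)$ is the supremum of $\pm\sum_i(w_i-1)y_i/(\sum_iy_i+V)$ subject to (7). Following Charnes and Cooper [19], substitute
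$$z=\frac1{\sum_iy_i+V},\qquad\tilde y=zy,\qquad\tilde x_i=zx_i .$$
The objective becomes linear. The constraints become linear inequalities, the equation $\sum_i\tilde y_i+Vz=1$, and the second-order cone constraints $\|za_i-\tilde x_i\|^2\le z\tilde y_i$ with $z,\tilde y_i\ge0$. By convexity, feasible points with $z=0$ are limits of feasible points with $z>0$.

The feasible set is bounded, since $z\le1/V$, $\tilde y_i\le1$ and $\|\tilde x_i\|\le\|a_i\|/V+V^{-1/2}$. After merging repeated points, the choice $x_i=a_i$, $y_i=1$ satisfies all non-trivial inequalities strictly. This yields a relative interior point of polynomial encoding length, so the ellipsoid method [20] applies. ∎

Each barrier score in [2] is a supremum of a ratio of affine functions of $y$. With a spare dimension, those scores are therefore linear-fractional programs over the convex set (7).

**Theorem 6.3.** Let $0<\epsilon\le1/4$. Suppose that the data lie in a hyperplane of $\mathbb R^d$, or that $d\ge K/\epsilon^2$. Then for $k$-means, Algorithm 2 can be run in polynomial time with the guarantees of Theorem 6.2. Offline, one can find in polynomial time a coreset of error at most $5\epsilon$ and expected size
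$$O\big(m^*(A,\epsilon)\,\epsilon^{-2}\log n\,\log^2(1/\epsilon)\big).$$
For arbitrary data, the same statements hold with $m^*$ computed in $\mathbb R^{d+1}$.

*Proof.* Estimate $\mathrm{err}^\uparrow$ within $\epsilon/2$, and accept if the estimate is at most $9\epsilon/2$. An accepted set has $\mathrm{err}\le\mathrm{err}^\uparrow\le5\epsilon$. For the size bound, we must show that an $r^*$-sample $C$ of a prefix $A_t$ has $\mathrm{err}^\uparrow(C)\le4\epsilon$ with probability $1-O(n^{-5})$. Theorem 4.1 already gives $\mathrm{err}(C)\le11\epsilon/3$.

Let $\Pi$ be the hyperplane through $\varphi_t$ orthogonal to a direction of least variance of $A_t$. Put $h(i)=\mathrm{dist}(a_i,\Pi)^2/V_t$. Then $h\le2s$, and either hypothesis gives $\|h\|_1\le\epsilon^2/K$. By Lemma 4.2(b), $\sum_iw_ih(i)=O(\epsilon^2/K)$ as well.

For $x\in\mathbb R^{d+1}$, choose $x'\in\mathbb R^d$ with the same projection onto $\Pi$ and the same distance from $\Pi$. Every point of $\Pi$ is equidistant from $x$ and $x'$. Hence
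$$\big|\,\|a_i-x\|-\|a_i-x'\|\,\big|\le2\,\mathrm{dist}(a_i,\Pi).$$
Applying this to each center turns a query $X$ into a query $X'\subseteq\mathbb R^d$. For both $P=A_t$ and $P=C$, Minkowski's inequality gives
$$\big|\sqrt{f_X(P)}-\sqrt{f_{X'}(P)}\big|=O\big(\epsilon\sqrt{V_t/K}\big).$$
So $f_X(P)+V_t=(1+O(\epsilon/\sqrt K))\,(f_{X'}(P)+V_t)$. It follows that $\mathrm{err}^\uparrow(C)\le\mathrm{err}(C)+O(\epsilon/\sqrt K)\le4\epsilon$.

Offline, draw samples with $p_i=\min\{1,rs_i\}$ for $r=1,2,4,\dots$ until one is accepted. This happens at the latest when $r\ge2n$. With probability $1-O(n^{-5})$ it happens by the first $r$ that satisfies Theorem 4.1 with $\delta=\epsilon$. Summing the expected sample sizes gives the bound.

For the last statement, regard the data as lying in a hyperplane of $\mathbb R^{d+1}$. ∎

The same test certifies the coreset for the other divergences too.

**Corollary 6.1.** Let $C$ be a weighted subset of $A$ with $\mathrm{err}^\uparrow(C)\le\epsilon$. Then $C$ has error at most $\epsilon/\mu^2$ for every Bregman divergence that is $\mu$-similar to the squared Euclidean distance on a domain containing $A$.

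*Proof.* Fix such a divergence and a finite query $X$. Let $x$ be the center serving $a_i$, and put
$$g=\nabla\Phi(a_i)-\nabla\Phi(x),\qquad y_i=\mu f_X(a_i),\qquad x_i=a_i-\mu g/2 .$$
Then $\|a_i-x_i\|^2\le\mu^2\|a_i-x\|^2\le y_i$. The identity
$$d_\Phi(a_j,x)=d_\Phi(a_i,x)+\langle g,a_j-a_i\rangle+d_\Phi(a_j,a_i)$$
gives $y_j\le y_i+2\langle a_i-x_i,a_j-a_i\rangle+\|a_j-a_i\|^2$. This is the second constraint of (7).

By Lemma 6.1, $y$ is the cost vector of a query in $\mathbb R^{d+1}$. Hence
$$\mu\,|f_X(C)-f_X(A)|\le\epsilon\,(\mu f_X(A)+V).$$
The claim follows from $V\le f_\varphi(A)/\mu$. ∎

## 7 Conclusion

A dataset has a small non-parametric coreset exactly when all its queries can be pruned to few centers, up to the factors in Theorem 5.2. In that case, sampling by distance to the mean already finds one. Not knowing the right size costs little offline, but online it costs a factor $n^{\Theta(1/\beta)}$ when the error may grow by a factor $\beta$.

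Two questions remain open. We do not know whether the factor $\epsilon^{-3}\log n$ between $m^*$ and $k^*$ can be reduced. We also do not know a polynomial-time algorithm that competes with the optimum in $\mathbb R^d$, rather than in $\mathbb R^{d+1}$, for full-dimensional data with $d\ll\epsilon^{-2}$.
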